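# The Price of Collapsibility in Difference-in-Differences with a Continuous Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

With a continuous dose, the two-way fixed effects slope among treated units can be negative in two populations and positive in their union, even when they share one dose-response curve. The average causal response never behaves this way, but it is harder to estimate. This paper shows that changing the target cannot remove the conflict. We consider all identified summaries, linear or not, that return the slope of an affine curve and that pooling can push at most $\varepsilon\le 1$ outside the range of their subpopulation values. Suppose causal responses lie in a Hölder ball of order $s$, outcome variances are bounded, and the dose density on a compact interval is restricted only by a sufficiently large upper bound. Then the smallest minimax root mean squared error among these summaries is of order $\min\{n^{-1/2}\varepsilon^{-1/r},\,n^{-r/(2r+2)}\}$, where $r=\min\{s,2\}$. In particular, none with $\varepsilon=0$ can be estimated faster than $n^{-1/3}$. We also classify the identified, strictly collapsible weighted averages of causal responses with bounded total absolute weight. In our model, such an average is root-$n$ estimable if and only if it preserves the sign of causal responses under ordinary parallel trends.

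## 1 Introduction

A difference-in-differences (DiD) study with a continuous treatment usually reports one number for an entire dose-response curve. Most often it is a two-way fixed effects (TWFE) coefficient. Callaway, Goodman-Bacon and Sant'Anna (2025), henceforth CGBS, show that this coefficient is hard to interpret even under their strong parallel trends assumption. Its weights on causal responses are positive, but the weight at each dose depends on the composition of the whole sample. They recommend averaging causal responses over the dose distribution of the treated, which gives the parameter $ACRT^{\mathrm{glob}}$.

That parameter is *collapsible*: when populations with a common dose-response curve are pooled, its value stays between the values for the separate populations. TWFE is not. On the other hand, TWFE is easy to estimate, while root-$n$ estimation of an average derivative requires conditions on the dose density that parallel trends assumptions do not supply. It is natural to look for a third summary with both advantages.

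This paper determines how far that search can go when the dose density is only assumed to be bounded. We (a) prove a lower bound on estimation error that holds for every identified measure of slope, in terms of how badly it violates collapsibility, (b) construct summaries and estimators that attain the bound up to constants, and (c) classify the strictly collapsible weighted averages of causal responses.

Call the largest amount by which a pooled summary can leave the range of its subpopulation values its *Simpson gap*. The subpopulations may have any dose densities. Our lower bound is simplest for causal response curves with two bounded derivatives. In that case, keeping the gap below a small $\varepsilon$ forces a worst-case mean squared error of order
$$\min\{1/(n\varepsilon),\;n^{-2/3}\}.$$
Further smoothness does not help, and neither do negative weights or nonlinear summaries such as medians. At $\varepsilon=0$, the bound is attained by $ACRT^{\mathrm{glob}}$. In this sense the recommendation of CGBS cannot be improved.

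The classification shows what happens if one stops insisting on a measure of slope. Every identified, strictly collapsible weighted average with bounded total absolute weight is assembled from two building blocks: the causal response at a unit's own dose, and its level effect divided by that dose. Such an average is root-$n$ estimable in our model exactly when the first block is absent. This is also exactly when it needs no strong parallel trends assumption to get the sign right.

**Related Literature:** Yitzhaki (1996) expresses a regression slope as a weighted average of derivatives, and CGBS and Kolesár and Plagborg-Møller (2025) develop the causal interpretation. Härdle and Stoker (1989) and Newey and Stoker (1993) study root-$n$ estimation of average derivatives under smoothness and boundary conditions on the density.

The closest work chooses the target for its statistical properties. Hines, Diaz-Ordaz and Vansteelandt (2023) and Yu (2026a) find the most efficiently estimable weighted average derivatives, which are least squares estimands. Yu (2026b) splits the continuous-dose DiD coefficient into a slope among the treated and a level contrast, and recommends reporting both. Our results show that the failure of collapsibility is shared by every slope summary with the same uniform root-$n$ guarantee as least squares. To our knowledge, no earlier result bounds estimation error over a class of targets defined by collapsibility.

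Collapsibility itself has a large literature; see Cox and Wermuth (2003) and Colnet et al. (2023). Our version only concerns populations with the same curve, and it is the betweenness axiom of Chew (1983) and Dekel (1986). The first half of our classification proof follows the argument of Billot et al. (2005), and the second uses the idea of Peetre (1959) that local operators are differential operators.

Finally, our estimator applies the minimax linear method of Donoho (1994) and Hirshberg and Wager (2021), and our attainability result is a bias-variance tradeoff in the sense of Low (1995). The rate for the single functional $ACRT^{\mathrm{glob}}$ is only an ingredient. The lower bound does not follow from results about any fixed functional, because a summary with a small gap need not be close to $ACRT^{\mathrm{glob}}$.

## 2 Motivating Collapsibility from an Empirical Perspective

CGBS reanalyze the Medicare reform studied by Acemoglu and Finkelstein (2008). They obtain a TWFE estimate of $1.14$, which falls by 78 percent when untreated hospitals are removed. Their estimate of $ACRT^{\mathrm{glob}}$ is $-0.08$.

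One might conclude that TWFE should simply be run on treated units. The dependence on sample composition remains, however. Consider a hypothetical design in which positive doses are uniform on $[1,3]$, there is no selection, and the causal response at dose $d$ is
$$ACRT(d)=5-20(d-2)^2.$$
For doses uniform on $[a,b]$, the TWFE slope averages $ACRT(d)$ with weight $6(d-a)(b-d)/(b-a)^3$. The slope is therefore $-1$ among units with doses below 2 and $-1$ among units with doses above 2. Among all treated units it is $+1$. By contrast, $ACRT^{\mathrm{glob}}=-5/3$ in all three populations.

A researcher who reports results by subgroup would want to rule out such reversals, or at least keep them small. We ask what this costs.

## 3 Baseline Case: Summarizing a Dose-Response Curve with Two Periods

There are two periods, and treatment begins in the second. Untreated units have $D=0$. Treated units have doses in $J=[d_L,d_U]$, where $0<d_L<d_U<\infty$, with density $f$. Write $Y_t(d)$ for potential outcomes and $\Delta Y$ for the observed change. We maintain no anticipation, and set
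$$m(d)=\mathbb E[\Delta Y\mid D=d]-\mathbb E[\Delta Y\mid D=0].$$

CGBS give two interpretations of this curve (their Theorems 3.1 and 3.3).

- *Parallel trends* (PT) requires that $\mathbb E[Y_2(0)-Y_1(0)\mid D=d]$ not depend on $d$. It implies $m(d)=ATT(d|d)=\mathbb E[Y_2(d)-Y_2(0)\mid D=d]$.
- *Strong parallel trends* (SPT) requires $\mathbb E[Y_2(d)-Y_1(0)\mid D>0]=\mathbb E[Y_2(d)-Y_1(0)\mid D=d]$ at every dose, including zero. It implies $m(d)=ATT(d)=\mathbb E[Y_2(d)-Y_2(0)\mid D>0]$, so $m'(d)$ is the average causal response $ACRT(d)$.

We use the second interpretation unless we say otherwise.

### 3.1 Parameters of Interest

Let $\mathcal M$ be the continuously differentiable functions on $[0,d_U]$ that vanish at zero. For $s>0$ and $k=\lceil s\rceil-1$, define
$$\|g\|_s=\max_{j\le k}\|g^{(j)}\|_\infty+\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{s-k}},\qquad \mathcal M_s=\{m\in\mathcal M:\|m'\|_s\le1\}.$$
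Thus $s$ is the smoothness of the causal response curve. We write $U_I$ for the uniform density on an interval $I$, and $\operatorname{supp}f$ for the closed support of the distribution with density $f$.

A *summary* assigns a real number $\theta(f,m)$ to each probability density $f$ on $J$ and each $m\in\mathcal M$. We consider two restrictions.

**Assumption ID (Identification).** *If $m=\tilde m$ on $\operatorname{supp}f$, then $\theta(f,m)=\theta(f,\tilde m)$.*

**Assumption SL (Slope).** *If $m(d)=a+bd$ on $\operatorname{supp}f$, then $\theta(f,m)=b$.*

Assumption ID prevents the summary from using the curve at doses that nobody takes. Assumption SL makes it a measure of the response to the dose, as opposed to the effect $a$ of being treated at all. Neither assumption imposes linearity, continuity or positive weights. Both hold for TWFE among the treated, for the lower median of $m'(D)$, and for
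$$ACRT^{\mathrm{glob}}(f,m)=\int_J m'f.$$
For the last two, note that $\operatorname{supp}f$ has no isolated points, so the values of $m$ on it determine those of $m'$.

The *Simpson gap* of a summary is
$$\Gamma(\theta)=\sup\ \operatorname{dist}\Big(\theta\big(\textstyle\sum_j\pi_jf_j,\,m\big),\ \big[\min_j\theta(f_j,m),\ \max_j\theta(f_j,m)\big]\Big),$$
where the supremum is over $m\in\mathcal M_s$ and all finite mixtures of densities on $J$. We call $\theta$ *collapsible* if $\Gamma(\theta)=0$. The median response and $ACRT^{\mathrm{glob}}$ are both collapsible.

To measure precision, we condition on the two group sizes.

**Assumption 1 (Sampling).** *We observe $n$ i.i.d. treated units and, independently, $n_0\ge\nu n$ i.i.d. untreated units. The curve satisfies $m\in\mathcal M_s$, the variances satisfy $\mathrm{Var}(\Delta Y\mid D)\le\sigma^2$, and the dose density satisfies $f\le\bar f$. The constants $\nu,\sigma>0$ and $\bar f\ge9/|J|$ are fixed.*

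The minimax risk of a summary is
$$R_n(\theta)=\inf_{\hat\theta}\ \sup\ \big(\mathbb E[(\hat\theta-\theta(f,m))^2]\big)^{1/2},$$
where the infimum is over all estimators and the supremum is over distributions that satisfy Assumption 1. The bound $\bar f$ applies to the sampled population. It does not apply to the subpopulations in the definition of $\Gamma$, which may occupy narrow dose ranges.

### 3.2 How Precisely Can a Nearly Collapsible Summary Be Estimated?

Let $r=\min\{s,2\}$ and
$$\Phi_n(\varepsilon)=\min\big\{n^{-1/2}\varepsilon^{-1/r},\ n^{-r/(2r+2)}\big\},$$
where the first entry is infinite if $\varepsilon=0$. Proofs of all results are in Appendix A.

**Theorem 3.1.** *Under Assumption 1, there are constants $0<c\le C<\infty$, depending only on $(s,\sigma,\bar f,J)$, such that for all $n\ge6$ and $\varepsilon\in[0,1]$:*

*(a) Every summary that satisfies Assumptions ID and SL and has $\Gamma(\theta)\le\varepsilon$ obeys*
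$$R_n(\theta)\ge c\,\Phi_n(\varepsilon).$$

*(b) Some summary that satisfies Assumptions ID and SL and has $\Gamma(\theta)\le\varepsilon$ obeys*
$$R_n(\theta)\le C\,\Phi_n(\varepsilon).$$
*It can be taken linear in $m$. For $\varepsilon=0$, it can be taken to be $ACRT^{\mathrm{glob}}$.*

Theorem 3.1 says that collapsibility must be paid for in precision. Suppose a slope summary is root-$n$ estimable, with $nR_n(\theta)^2\le V$ for all large $n$. Letting $n\to\infty$ in part (a) gives
$$\Gamma(\theta)\ge\min\{1,(c^2/V)^{r/2}\}.$$
For $s\ge2$, the smallest attainable gap is thus inversely proportional to the variance. The distributions used in the proof have randomly assigned doses, homogeneous effects and Gaussian errors, so selection bias plays no role.

Two constructions drive the bound. In the first, the curve is a small smooth sawtooth, and units sit only on its rising parts. Every rising part reports the same positive slope, so the pooled summary must nearly report it too. Yet the curve is hard to distinguish from zero. This construction weakens as $s$ grows.

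The second construction works for every $s$. We show that a nearly collapsible summary must, in some population, react to the addition of a small group at previously unused doses. Collapsibility then lets us squeeze that group into a narrow dose range while keeping most of its influence. A group with share and width of order $n^{-1/3}$ moves the summary by order $n^{-1/3}$, but its slope cannot be learned. This is why smoothness beyond $s=2$ brings no gain.

### 3.3 Which Weighted Averages Are Collapsible?

We now drop Assumption SL, which admits summaries based on level effects. We focus on the kind of summary that appears in regression decompositions.

**Assumption WA (Weighted Average).** *For each $f$, $\theta(f,m)=\int m'\,dw_f$, where $w_f$ is a signed measure on $[0,d_U]$ with total mass one. The total variation of $w_f$ is bounded uniformly in $f$.*

**Assumption SC (Strict Collapsibility).** *For all densities $f,g$, all $m\in\mathcal M$ and all $\pi\in(0,1)$, the value $\theta(\pi f+(1-\pi)g,m)$ lies between $\theta(f,m)$ and $\theta(g,m)$, and strictly so when these differ.*

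The variation bound holds automatically when weights are nonnegative. Strictness means that neither of two pooled populations is ignored.

**Theorem 3.2.** *A summary satisfies Assumptions ID, WA and SC if and only if there are bounded measurable functions $\omega>0$ and $\lambda$ on $J$, not depending on $f$ or $m$, such that*
$$\theta(f,m)=\frac{\mathbb E_f\Big[\omega(D)\Big\{\lambda(D)\,m'(D)+(1-\lambda(D))\,\dfrac{m(D)}{D}\Big\}\Big]}{\mathbb E_f[\omega(D)]}.\tag{3.1}$$
*The weights $w_f$ are nonnegative for all $f$ if and only if $0\le\lambda\le1$ almost everywhere. Assumption SL holds if and only if $\lambda=1$ almost everywhere.*

CGBS decompose TWFE using three building blocks that are measured per unit of dose: causal responses, scaled level effects, and scaled comparisons between two positive doses. Theorem 3.2 says that a strictly collapsible average can always be written with the first two alone, using dose weights fixed in advance. Taking $\omega=\lambda=1$ gives $ACRT^{\mathrm{glob}}$. Taking $\omega(d)=d$ and $\lambda=0$ gives the treated-versus-untreated DiD divided by the mean positive dose.

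**Corollary 3.1.** *Let $\theta$ have the form (3.1), and let Assumption 1 hold for some $s>0$. The following are equivalent:*

*(a) $\lambda=0$ almost everywhere.*

*(b) $R_n(\theta)=O(n^{-1/2})$.*

*(c) $R_n(\theta)=o(n^{-1/3})$.*

*(d) $\theta(f,m)\ge0$ in every population with $m\in\mathcal M$ that satisfies PT and in which each unit's outcome is nondecreasing in its dose.*

Conditions (b) and (c) concern sampling error, while (d) concerns selection bias. Among strictly collapsible averages, the two difficulties always occur together. Table 1 shows that any two of our three desiderata are compatible.

**Table 1: Three Summaries under Assumption 1**

| Summary | Satisfies SL | Collapsible | Minimax rate |
|---|---|---|---|
| TWFE among the treated | Yes | No | $n^{-1/2}$ |
| $ACRT^{\mathrm{glob}}$ | Yes | Yes | $n^{-r/(2r+2)}$ |
| $\mathbb E_f[m(D)]/\mathbb E_f[D]$ | No | Yes | $n^{-1/2}$ |

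*Notes:* The first rate is the usual one for a ratio of moments, since $f\le\bar f$ implies $\mathrm{Var}_f(D)\ge1/(12\bar f^2)$.

## 4 Summaries and Estimators That Attain the Bound

### 4.1 Estimating the average causal response

Take $N$ treated units, and let $(\hat\alpha,\hat\beta)$ be the coefficients from regressing $\Delta Y_i$ on $(1,D_i)$. We correct the TWFE slope $\hat\beta$ with a weighted sum of residuals:
$$\hat\theta_N=\hat\beta+\sum_{i=1}^N v_i\,(\Delta Y_i-\hat\alpha-\hat\beta D_i).\tag{4.1}$$
The vector $v$ minimizes $b(v)^2+\sum_iv_i^2$ subject to $\sum_iv_i=0$, where
$$b(v)=\sup\Big\{\Big|\frac1N\sum_iu'(D_i)-\sum_iv_iu(D_i)\Big|:\ u\in C^1(J),\ \|u'\|_r\le1\Big\}.$$
The objective is strictly convex and coercive in $v$, and jointly continuous in $v$ and the doses. The minimizer is therefore unique and measurable. It depends only on the doses, $J$ and $r$.

**Proposition 4.1.** *There is a constant $C_1$ such that, for all $N\ge6$ and all distributions allowed by Assumption 1,*
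$$\mathbb E\big[(\hat\theta_N-ACRT^{\mathrm{glob}})^2\big]\le C_1^2\,N^{-r/(r+1)}.$$

### 4.2 Trading collapsibility for precision

To obtain the rest of the frontier, fix $N$ and take the target to be what a study with $N$ treated units would report on average:
$$\theta_N(f,m)=\begin{cases}\mathbb E_{f,m}[\hat\theta_N]&\text{if }f\le\bar f,\\ ACRT^{\mathrm{glob}}(f,m)&\text{otherwise.}\end{cases}\tag{4.2}$$
The expectation depends only on $(f,m)$, because (4.1) is linear in outcomes and unaffected by adding a constant to them. The second line enters the Simpson gap but not the risk.

With $n\ge N$ treated units, split the sample into blocks of size $N$ and average (4.1) across blocks. This estimator is exactly unbiased for $\theta_N$. Its variance is $O(N^{1/(r+1)}/n)$, and the gap of $\theta_N$ is $O(N^{-r/(2r+2)})$. Varying $N$ traces out the frontier in Theorem 3.1. We do not claim that $\theta_N$ has nonnegative weights or optimal constants.

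## 5 Extensions

### 5.1 Restrictions on the dose density

CGBS assume that the density is positive on an interval, while the designs in our lower bound have gaps. This difference is immaterial for any summary with
$$\theta((1-\eta)f+\eta U_J,m)\to\theta(f,m)\quad\text{as }\eta\downarrow0,$$
a property shared by TWFE and all summaries of the form (3.1). Each of our risk lower bounds applies Lemma A.1 to one density and two curves. Applying it to the contaminated density and letting $\eta\downarrow0$ gives the same bound over strictly positive densities.

Smoothness of the density is a different matter. Our bounds are worst-case statements over bounded densities. They do not contradict the root-$n$ results that CGBS invoke under additional regularity conditions. They show that such conditions cannot be replaced by a higher Hölder order for the curve, or by a different collapsible measure of slope.

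### 5.2 Pooling only two populations

Suppose the gap is at most $\varepsilon$ for mixtures of two densities. Repeated halving shows that it is at most $\varepsilon\lceil\log_2K\rceil$ for mixtures of $K$ densities. Our proof never pools more than $n$. Hence Theorem 3.1(a) holds under the two-population condition with $\varepsilon$ replaced by $\varepsilon\log_2(2n)$, provided this is at most one. The bound for $\varepsilon=0$ is unchanged.

## References

Acemoglu, D. and A. Finkelstein (2008). "Input and technology choices in regulated industries: Evidence from the health care sector." *Journal of Political Economy* 116.

Billot, A., I. Gilboa, D. Samet and D. Schmeidler (2005). "Probabilities as similarity-weighted frequencies." *Econometrica* 73.

Callaway, B., A. Goodman-Bacon and P. H. C. Sant'Anna (2025). "Difference-in-differences with a continuous treatment." arXiv:2107.02637, draft of December 31, 2025.

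Chew, S. H. (1983). "A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox." *Econometrica* 51.

Colnet, B., J. Josse, G. Varoquaux and E. Scornet (2023). "Risk ratio, odds ratio, risk difference... Which causal measure is easier to generalize?" arXiv:2303.16008.

Cox, D. R. and N. Wermuth (2003). "A general condition for avoiding effect reversal after marginalization." *Journal of the Royal Statistical Society B* 65.

Dekel, E. (1986). "An axiomatic characterization of preferences under uncertainty: Weakening the independence axiom." *Journal of Economic Theory* 40.

Donoho, D. L. (1994). "Statistical estimation and optimal recovery." *Annals of Statistics* 22.

Härdle, W. and T. M. Stoker (1989). "Investigating smooth multiple regression by the method of average derivatives." *Journal of the American Statistical Association* 84.

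Hines, O., K. Diaz-Ordaz and S. Vansteelandt (2023). "Optimally weighted average derivative effects." arXiv:2308.05456.

Hirshberg, D. A. and S. Wager (2021). "Augmented minimax linear estimation." *Annals of Statistics* 49.

Kolesár, M. and M. Plagborg-Møller (2025). "Dynamic causal effects in a nonlinear world: The good, the bad, and the ugly." arXiv:2411.10415.

Low, M. G. (1995). "Bias-variance tradeoffs in functional estimation problems." *Annals of Statistics* 23.

Newey, W. K. and T. M. Stoker (1993). "Efficiency of weighted average derivative estimators and index models." *Econometrica* 61.

Peetre, J. (1959). "Une caractérisation abstraite des opérateurs différentiels." *Mathematica Scandinavica* 7.

Yitzhaki, S. (1996). "On using linear regressions in welfare economics." *Journal of Business & Economic Statistics* 14.

Yu, F. (2026a). "Identification and estimation of optimal continuous treatment effects." arXiv:2609.19031.

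Yu, F. (2026b). "Two margins in difference-in-differences with a continuous treatment." arXiv:2609.09488.

## Appendix A: Proofs of Main Results

Throughout, $c$ and $C$ are positive constants that may change between lines. They do not depend on $n$, $N$, $K$ or $\varepsilon$. In Sections A.1 and A.2, they do not depend on the summary either.

### A.1 The Lower Bound

**Lemma A.1.** *Let $f\le\bar f$ and $m_0,m_1\in\mathcal M_s$, and suppose $\int(m_1-m_0)^2f\le\rho^2$ with $\rho\ge0$. Every summary satisfies*
$$R_n(\theta)\ge\frac{|\theta(f,m_1)-\theta(f,m_0)|}{4(1+\sqrt n\rho/\sigma)}.$$

*Proof.* For a curve $m$, let $Y_1=0$ and $Y_2(d)=m(d)+e$, with $e\sim N(0,\sigma^2)$ independent of $D$. Both PT and SPT hold, and the law of the untreated sample does not depend on $m$.

Let $M=\lfloor1+\sqrt n\rho/\sigma\rfloor$, and divide the segment from $m_0$ to $m_1$ into $M$ equal steps. The segment lies in $\mathcal M_s$ by convexity. Across some step, the summary changes in absolute value by
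$$\Delta\ge|\theta(f,m_1)-\theta(f,m_0)|/M.$$
The Kullback–Leibler divergence between the sample laws at the ends of this step is at most $n\rho^2/(2\sigma^2M^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For any estimator, the absolute errors relative to the two target values sum to at least $\Delta$. Integrating against the minimum of the two likelihoods shows that the two expected absolute errors sum to at least $\Delta/2$. One of them is at least $\Delta/4$. ∎

#### Proof of Theorem 3.1(a)

Lemma A.1 with $f=U_J$, $m_0=0$ and $m_1(d)=d$ gives $R_n(\theta)\ge cn^{-1/2}$. This proves the claim when $\varepsilon$ exceeds any fixed positive constant. We may therefore take $\varepsilon$ small enough that the integers $K$ chosen below are at least one.

**The case $s\le2$.** Fix a smooth function $\psi$ of period one with $\psi'=1$ on $[0,1/2]$. For an integer $K\ge1$, put $h=|J|/K$ and
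$$I_j=[d_L+jh,\ d_L+(j+\tfrac12)h],\qquad j=0,\dots,K-1.$$
Let $f=K^{-1}\sum_jU_{I_j}$, so that $f\le2/|J|$. Define
$$m_1(d)=\tau K^{-s}h\,\{\psi((d-d_L)/h)-\psi(-d_L/h)\}.$$
For a small constant $\tau>0$, we have $m_1\in\mathcal M_s$ for every $K$.

On each $I_j$, the curve $m_1$ is affine with slope $\tau K^{-s}$. Assumption SL and the gap bound give
$$\theta(f,m_1)\ge\tau K^{-s}-\varepsilon,\qquad\theta(f,0)=0.$$
Also $\|m_1\|_\infty\le CK^{-s-1}$. Choose
$$K=\big\lfloor\min\{n^{1/(2s+2)},(\tau/2\varepsilon)^{1/s}\}\big\rfloor.$$
Then $\varepsilon\le\tau K^{-s}/2$ and $\sqrt nK^{-s-1}\ge1$. By Lemma A.1,
$$R_n(\theta)\ge\frac{cK^{-s}}{\sqrt nK^{-s-1}}=\frac{cK}{\sqrt n}\ge c\,\Phi_n(\varepsilon).$$

**The case $s>2$.** We proceed in four steps.

*Step 1: choose three dose ranges.* Cut $J$ into nine equal closed intervals, and keep the five in odd positions. Call two of them low and three high. For each kept interval $I$, fix a smooth $\chi_I$ that equals one on $I$ and vanishes on the other four and at zero.

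Fix a smooth $m^*\in\mathcal M$ with slope $-1$ on the low intervals and $+1$ on the high ones, and put $m=\tau m^*$. Choose the constant $\tau>0$ so that $m$ and all the curves
$$m(d)\pm2\tau(d-x)\chi_I(d),\qquad x\in I,$$
belong to $\mathcal M_s$.

Arrange the six numbers $\theta(\tfrac12U_I+\tfrac12U_{I'},m)$ in a table with a row for each low $I$ and a column for each high $I'$. If no row has two nonnegative entries, then at most two entries are nonnegative, so some column has two negative entries.

In that event, replace $\theta$ by the summary $(f,u)\mapsto-\theta(f,-u)$ and replace $m$ by $-m$. This preserves Assumptions ID and SL, the gap and the risk. It exchanges low with high and reverses the signs in the table.

In either event, we obtain intervals $A,B,B'$ on which $m$ has slopes $-\tau,\tau,\tau$, such that
$$G(t)=\min_{I\in\{B,B'\}}\theta\big((1-t)U_A+tU_I,\ m\big)$$
satisfies $G(0)=-\tau$ and $G(1/2)\ge0$.

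*Step 2: find a population that reacts to a new group.* For an integer $K\ge1$, let $\delta=1-2^{-1/K}\le1/K$ and $t_k=1-(1-\delta)^k$. Then $t_0=0$ and $t_K=1/2$, so some $k<K$ has
$$G(t_{k+1})-G(t_k)\ge\tau/K.$$
Relabel $B$ and $B'$ so that $B$ attains the minimum at $t_k$. Set
$$f_0=(1-t_k)U_A+t_kU_B,\qquad\theta_0=\theta(f_0,m)=G(t_k).$$

The density $g=(1-\delta)f_0+\delta U_{B'}$ gives mass $1-t_{k+1}$ to $A$. It is therefore a mixture of the two densities that define $G(t_{k+1})$. The gap bound yields
$$\theta(g,m)\ge G(t_{k+1})-\varepsilon\ge\theta_0+\tau/K-\varepsilon.$$

*Step 3: narrow the new group.* Cut $B'$ into $K$ equal intervals $H_1,\dots,H_K$. Then $g$ is the average of the densities $(1-\delta)f_0+\delta U_{H_j}$. By the gap bound, one of these, say $f=(1-\delta)f_0+\delta U_H$, satisfies
$$\theta(f,m)\ge\theta_0+\tau/K-2\varepsilon.\tag{A.1}$$
Since $\delta K\le1$, we have $f\le9/|J|\le\bar f$.

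*Step 4: reverse its slope.* Pick $x\in H$ and let
$$\tilde m(d)=m(d)-2\tau(d-x)\chi_{B'}(d).$$
Assumption ID gives $\theta(f_0,\tilde m)=\theta_0$, and Assumption SL gives $\theta(U_H,\tilde m)=-\tau$. Moreover, $-\tau\le\theta_0+\varepsilon$, because $f_0$ is a mixture of $U_A$ and $U_B$. Applying the gap bound once more gives
$$\theta(f,\tilde m)\le\max\{\theta_0,-\tau\}+\varepsilon\le\theta_0+2\varepsilon.\tag{A.2}$$

Choose $K=\lfloor\min\{n^{1/3},\tau/(8\varepsilon)\}\rfloor$. By (A.1) and (A.2), the two summaries differ by at least $\tau/(2K)$. On $\operatorname{supp}f$ the curves differ only on $H$, so
$$\int(m-\tilde m)^2f\le\delta(2\tau|H|)^2\le CK^{-3}.$$
Since $\sqrt nK^{-3/2}\ge1$, Lemma A.1 gives
$$R_n(\theta)\ge c\sqrt{K/n}\ge c\min\{n^{-1/3},(n\varepsilon)^{-1/2}\}=c\,\Phi_n(\varepsilon).\qquad∎$$

### A.2 Attaining the Bound

The next lemma is an interpolation inequality of Gagliardo–Nirenberg type in which the weight may vanish.

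**Lemma A.2.** *Let $0<r\le2$, let $u\in C^1(J)$ have $\|u'\|_r\le1$, and let $0\le w\le W$ be measurable. For every $h\in(0,1]$,*
$$\int_J|u'|w\le h^{-r-2}\int_Ju^2w+(2|J|+4)Wh^r.$$

*Proof.* Let $E=\{|u'|>h^{-r-2}u^2\}$. It suffices to show that $\int_E|u'|\le(2|J|+4)h^r$.

The set $E$ is contained in $\{u'\ne0\}$. Let $I$ be a connected component of the latter set, and put $S_I=\sup_I|u'|$. On $I$ the function $u$ is monotone, and on $E\cap I$ we have $|u|\le S_I^{1/2}h^{1+r/2}$. Hence
$$\int_{E\cap I}|u'|\le\min\big\{S_I|I|,\ 2S_I^{1/2}h^{1+r/2}\big\}.\tag{A.3}$$

For all but at most two components, $u'$ vanishes at both endpoints, and then $S_I\le|I|^r$. For $r\le1$, this is the Hölder condition. For $r>1$, Rolle's theorem gives a zero of $u''$ in $I$, so $|u''|\le|I|^{r-1}$ on $I$, and the bound follows by integration.

If such a component has $|I|\le h$, the first entry in (A.3) is at most $|I|h^r$. If $|I|>h$, the second is at most
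$$2|I|h^r(h/|I|)^{1-r/2}\le2|I|h^r.$$
These components contribute at most $2|J|h^r$ in total. Each remaining component has $S_I\le1$ and contributes at most $2h^{1+r/2}\le2h^r$. ∎

#### Proof of Proposition 4.1

Write $\mathbb E_N$ for the average over the $N$ treated units, and define
$$\kappa=\sup\Big\{|\mathbb E_N[u'(D)]|:\ \|u'\|_r\le1,\ \sum_iu(D_i)^2\le1\Big\}\le1.$$

*Step 1: bound $\kappa$.* Partition $J$ into $\lceil\sqrt N\rceil$ cells of equal width $\eta$, and let $w$ be the histogram density of the doses. By the binomial Chernoff bound, $w\le2\bar f$ except on an event of probability at most
$$\lceil\sqrt N\rceil\exp(-N\bar f\eta/3)\le C/N.$$
For any $u$ in the definition of $\kappa$, comparing values within cells gives
$$\mathbb E_N|u'(D)|\le\int|u'|w+\eta^{\min\{r,1\}},\qquad\int u^2w\le\frac2N+2\eta^2\le\frac CN.$$
When $w\le2\bar f$, Lemma A.2 with $h=N^{-1/(2r+2)}$ gives $\kappa\le CN^{-r/(2r+2)}$. Here we use $\min\{r,1\}/2\ge r/(2r+2)$. Thus
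$$\mathbb E[\kappa^2]\le CN^{-r/(r+1)}.\tag{A.4}$$

*Step 2: bound the weights.* On pairs $(u,y)$ with $\|u'\|_r<\infty$ and $y\in\mathbb R^N$, consider the seminorm $\kappa(\|u'\|_r+|y|_2)$. On the subspace where $y_i=u(D_i)$ for all $i$, it dominates the linear functional $\mathbb E_N[u'(D)]$.

By the Hahn–Banach theorem, this functional has a dominated extension $\ell(u)+\sum_iv_i^*y_i$. Setting $u=0$ gives $|v^*|_2\le\kappa$. Setting $y=0$ gives
$$\Big|\mathbb E_N[u'(D)]-\sum_iv_i^*u(D_i)\Big|=|\ell(u)|\le\kappa\|u'\|_r.$$
In particular, $\sum_iv_i^*=0$ and $b(v^*)\le\kappa$. The minimizer used in (4.1) therefore satisfies
$$b(v)^2+|v|_2^2\le2\kappa^2.\tag{A.5}$$

*Step 3: bound the conditional bias and variance.* Let $(\alpha_m,\beta_m)$ be the coefficients from regressing $m(D_i)$ on $(1,D_i)$. The slope is a convex combination of pairwise difference quotients, so $|\beta_m|\le1$. Thus $u(d)=m(d)-\alpha_m-\beta_md$ has $\|u'\|_r\le C$, and
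$$\big|\mathbb E[\hat\theta_N\mid D_1,\dots,D_N]-\mathbb E_N[m'(D)]\big|=\Big|\sum_iv_iu(D_i)-\mathbb E_N[u'(D)]\Big|\le C\,b(v).$$

Let $S=\sum_i(D_i-\bar D)^2$. The vector of outcome weights in (4.1) is the sum of two orthogonal vectors. One has entries $(D_i-\bar D)/S$, and the other is the residual from projecting $v$ on $(1,D)$. The conditional variance is therefore at most $\sigma^2(S^{-1}+|v|_2^2)$.

*Step 4: bound $\mathbb E[S^{-1}]$.* The variables $Z_j=D_{2j}-D_{2j-1}$ are independent and bounded, with densities at most $\bar f$. They satisfy $S\ge\frac12\sum_jZ_j^2$.

Form $k=\lfloor N/6\rfloor$ disjoint triples of them, and let $X_1,\dots,X_k$ be the sums of squares within triples. Since $|z|^{-2}$ is locally integrable in $\mathbb R^3$, we have $\mathbb E[X_l^{-1}]\le C$. The inequality $(\sum_lX_l)^{-1}\le k^{-2}\sum_lX_l^{-1}$ then gives $\mathbb E[S^{-1}]\le C/N$.

Finally, $\mathbb E_N[m'(D)]$ has mean $ACRT^{\mathrm{glob}}$ and variance at most $1/N$. Combining these bounds with (A.4) and (A.5) proves the result. ∎

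#### Proof of Theorem 3.1(b)

The summary $ACRT^{\mathrm{glob}}$ satisfies Assumptions ID and SL and has gap zero. By Proposition 4.1, its risk is at most $C_1n^{-r/(2r+2)}$. This settles $\varepsilon=0$.

For $\varepsilon>0$, let
$$N=\max\big\{6,\lceil(2C_1/\varepsilon)^{(2r+2)/r}\rceil\big\},$$
so that $N^{1/(2r+2)}\le C\varepsilon^{-1/r}$. If $n<N$, then
$$n^{-r/(2r+2)}=n^{-1/2}n^{1/(2r+2)}\le Cn^{-1/2}\varepsilon^{-1/r},$$
and $ACRT^{\mathrm{glob}}$ again attains the bound.

If $n\ge N$, consider $\theta_N$ from (4.2). It is linear in $m$ and satisfies Assumption ID. It satisfies Assumption SL because an affine curve leaves no residuals in (4.1).

Proposition 4.1 and Jensen's inequality give $|\theta_N-ACRT^{\mathrm{glob}}|\le\varepsilon/2$ for every density and every $m\in\mathcal M_s$. Since $ACRT^{\mathrm{glob}}$ is collapsible, $\Gamma(\theta_N)\le\varepsilon$.

The average of (4.1) over $\lfloor n/N\rfloor\ge n/(2N)$ disjoint blocks is unbiased for $\theta_N$. Its variance is at most
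$$\frac{2N}{n}\,C_1^2N^{-r/(r+1)}\le\frac{C\varepsilon^{-2/r}}n.$$
Whichever of $\theta_N$ and $ACRT^{\mathrm{glob}}$ has the smaller risk satisfies the claim. ∎

### A.3 Proofs of Results in Section 3.3

#### Proof of Theorem 3.2

Suppose first that (3.1) holds. The expression in braces integrates $m'$ against a combination of a point mass at $D$ and the uniform distribution on $[0,D]$. This gives Assumption WA, with total variation at most $1+2\|\lambda\|_\infty$. Assumption ID holds because $\operatorname{supp}f$ has no isolated points. Assumption SC holds because (3.1) is a ratio of linear functions of $f$ with a positive denominator.

For the converse, let $\mathcal K$ be the nonzero, nonnegative elements of $L^1(J)$. For $f\in\mathcal K$, let $T_f$ be the linear functional $\theta(f/\!\int\! f,\cdot)$ on $\mathcal M$. Each $T_f$ equals one at the curve $d\mapsto d$, so two distinct such functionals are linearly independent.

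Their span is infinite-dimensional. To see this, take disjoint closed intervals $I_1,\dots,I_k$, and let $m_j$ equal $d$ on $I_j$ and zero on the others. Assumption ID gives $T_{U_{I_i}}(m_j)=\mathbf 1\{i=j\}$.

*Step 1: pooling has well-defined odds.* If $T_f=T_g$, Assumption SC gives $T_{f+g}=T_f$. Otherwise, it implies that $T_{f+g}-T_g$ vanishes on the kernel of $T_f-T_g$, and so is a multiple of that functional. Strictness puts the multiple in $(0,1)$. Hence there is a unique $q(f,g)\in(0,\infty)$ with
$$T_{f+g}=\frac{q(f,g)T_f+T_g}{q(f,g)+1}.$$

If $T_f,T_g,T_h$ are linearly independent, then $T_{f+g+h}=\alpha T_f+\beta T_g+\gamma T_h$ for unique positive coefficients. Grouping the sum in the three possible ways shows that $q(f,g)=\alpha/\beta$, $q(g,h)=\beta/\gamma$, $q(f,h)=\alpha/\gamma$ and $q(f+g,h)=(\alpha+\beta)/\gamma$. Therefore
$$q(f,h)=q(f,g)\,q(g,h),\qquad q(f+g,h)=q(f,h)+q(g,h).\tag{A.6}$$

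*Step 2: the odds come from an additive weight.* Fix $f_*\in\mathcal K$. Define
$$a(f)=q(f,h)/q(f_*,h),$$
where $T_h$ lies outside the span of $T_f$ and $T_{f_*}$. This does not depend on $h$. Indeed, given two choices $h,h'$, pick $k\in\mathcal K$ with $T_k$ outside the span of all four functionals. By (A.6), both ratios equal $q(f,k)/q(f_*,k)$.

If $T_f\ne T_g$, choose $T_h$ outside the span of $T_f,T_g,T_{f_*}$. Then (A.6) gives $q(f,g)=a(f)/a(g)$ and $a(f+g)=a(f)+a(g)$.

If $T_f=T_g$, choose $T_h\ne T_f$. Then $T_{f+g}\ne T_h$ and $T_{g+h}\ne T_f$, so the previous case gives
$$a(f+g)+a(h)=a(f+g+h)=a(f)+a(g)+a(h).$$
In both cases,
$$a(f+g)=a(f)+a(g),\qquad a(f+g)T_{f+g}=a(f)T_f+a(g)T_g.\tag{A.7}$$

*Step 3: integral representations.* Being additive and positive, $a$ is monotone and positively homogeneous. It is bounded on probability densities. Otherwise we could choose densities with $a(f_j)\ge4^j$, and $a(\sum_j2^{-j}f_j)$ would be at least $2^j$ for every $j$. By the duality of $L^1$ and $L^\infty$, we have $a(f)=\int\omega f$ for a bounded $\omega$. Positivity of $a$ gives $\omega>0$ almost everywhere.

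Let $B_0$ bound the total variation in Assumption WA. For fixed $m$, the map $f\mapsto a(f)T_f(m)$ is additive by (A.7), positively homogeneous, and bounded in absolute value by $B_0\|m'\|_\infty a(f)$. Hence
$$a(f)T_f(m)=\int\omega f\cdot Lm$$
for a linear operator $L:\mathcal M\to L^\infty(J)$ with $\|Lm\|_\infty\le B_0\|m'\|_\infty$.

This operator sends the curve $d\mapsto d$ to $1$. By Assumption ID, two curves that agree on an interval in $J$ have the same image almost everywhere on that interval.

*Step 4: identify $L$.* Define the bounded function $\lambda$ by writing the image of $d\mapsto d^2$ as $x\mapsto x(1+\lambda(x))$. Fix $m\in\mathcal M$. For $x\in J$, let $p_x(d)=\alpha(x)d+\beta(x)d^2$, where
$$\alpha(x)=\frac{2m(x)}x-m'(x),\qquad\beta(x)=\frac{m'(x)}x-\frac{m(x)}{x^2}.$$
This polynomial matches the value and derivative of $m$ at $x$.

For $0<\eta<d_L/2$, take a smooth cutoff $0\le\chi\le1$ that equals one on $[x-\eta,x+\eta]$, vanishes outside $[x-2\eta,x+2\eta]$, and has $|\chi'|\le2/\eta$. The curve $\chi\cdot(m-p_x)$ belongs to $\mathcal M$. By uniform continuity of $m'$, its derivative tends to zero in supremum norm as $\eta\to0$, uniformly in $x$.

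Since this curve agrees with $m-p_x$ on $[x-\eta,x+\eta]$, Step 3 gives
$$Lm(y)=\alpha(x)+\beta(x)\,y(1+\lambda(y))+o(1)$$
for almost every $y\in J$ within $\eta$ of $x$, with a uniform error. Cover $J$ by finitely many such intervals, and let $\eta\to0$ along a sequence. Continuity of $\alpha$ and $\beta$ yields
$$Lm(y)=\alpha(y)+\beta(y)\,y(1+\lambda(y))=\lambda(y)m'(y)+(1-\lambda(y))\frac{m(y)}y$$
almost everywhere. This is (3.1).

*Step 5: the remaining claims.* If $0\le\lambda\le1$, the weights are nonnegative. Conversely, nonnegative weights for all $f$ require $Lm\ge0$ almost everywhere for each nondecreasing $m$.

A nondecreasing curve equal to one on $J$ has $Lm(y)=(1-\lambda(y))/y$, so $\lambda\le1$. The curves $(d-t)_+^2$ with rational $t>0$ give
$$2\lambda(y)+(1-\lambda(y))(y-t)/y\ge0$$
for almost every $y$ and all such $t<y$. Letting $t\uparrow y$ gives $\lambda\ge0$.

Finally, Assumption SL requires $Lm=0$ for a curve equal to one on $J$, which forces $\lambda=1$. Conversely, $\lambda=1$ implies Assumption SL. ∎

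#### Proof of Corollary 3.1

Suppose (a) holds. Under PT and nondecreasing outcomes, $m(d)=ATT(d|d)\ge0$ at the doses taken, so (d) follows.

For (b), choose $t>0$ such that $\{\omega<t\}$ has Lebesgue measure at most $1/(2\bar f)$. Then $\int\omega f\ge t/2$ whenever $f\le\bar f$. Estimate $\theta$ by
$$\frac{\mathbb E_n\big[\omega(D)(\Delta Y-\overline{\Delta Y}_0)/D\big]}{\max\{\mathbb E_n[\omega(D)],\,t/2\}},$$
where $\mathbb E_n$ averages over treated units and $\overline{\Delta Y}_0$ is the untreated mean. The numerator and denominator each have root mean squared error $O(n^{-1/2})$, uniformly. The population numerator is bounded, and both denominators are at least $t/2$. This proves (b), and (b) implies (c).

Now suppose (a) fails. Choose an interior point $x$ of $J$ that is a Lebesgue point of both $\omega$ and $\omega\lambda$, with $\omega(x)\lambda(x)\ne0$.

To see that (c) fails, take a closed interval $A\subset J$ of length $|J|/3$ that excludes $x$. Fix a smooth $m\in\mathcal M_s$ that vanishes on $A$ and equals $\tau(d-x)$ near $x$, for some $\tau>0$. Let $\delta=n^{-1/3}$, let $H$ be the interval of length $\delta|J|$ centered at $x$, and set $f=(1-\delta)U_A+\delta U_H$.

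For large $n$, we have $f\le\bar f$ and $\int m^2f\le C\delta^3=C/n$. The numerator of (3.1) is $\delta\tau\{\omega(x)\lambda(x)+o(1)\}$, and the denominator is at most $\|\omega\|_\infty$. Lemma A.1 with $m_0=0$ and $m_1=m$ gives $R_n(\theta)\ge cn^{-1/3}$ for large $n$.

To see that (d) fails, choose $m\in\mathcal M$, positive on $J$, with
$$\lambda(x)m'(x)+(1-\lambda(x))m(x)/x<0.$$
This is possible because positivity does not restrict $m'(x)$. Let $Y_1=0$ for all units. Set $Y_2(d)=d\,m(D)/D$ for treated units and $Y_2(d)=d$ for untreated units. Then PT holds, every unit's outcome is strictly increasing in its dose, and $ATT(d|d)=m(d)$. Yet (3.1) is negative when $f$ is uniform on a sufficiently short interval centered at $x$. ∎
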